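# The Bit Complexity of the Johnson–Lindenstrauss Lemma: Codebooks and Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Rounding a Johnson–Lindenstrauss embedding to a grid gives each of $n$ Euclidean points a code of $O(\log^2 n)$ bits, when the distortion $1+\epsilon$ is fixed and the spread is polynomial. Indyk and Wagner reduced this to an amortized $O(\log n)$ bits by storing all the points in one shared data structure. We determine what is possible when every point keeps its own code.

If a code must name a vector in a fixed subset of Euclidean space, the optimal length is $(\log n)^{3/2+o(1)}$ bits. The lower bound holds for every constant distortion.

If the distance may be estimated by an arbitrary fixed function of two codes, the optimal length is $\Theta(\epsilon^{-2}\log n)$ bits. In this model we also find the optimal dependence on the spread.

## 1 Introduction

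The Johnson–Lindenstrauss lemma [JL84] is often used for compression. Given $n$ points with distances in $[1,\Phi]$, one projects them to dimension $O(\epsilon^{-2}\log n)$ and rounds them to a grid. For fixed $\epsilon$ this takes $O(\log n\log\Phi)$ bits per point. The representation has two useful features. A distance is computed from just two codes. Moreover, the codes name vectors in a *codebook*, the grid, that is fixed before the data is seen.

Indyk and Wagner [IW17, IW22] showed that all the distances can be stored in $\Theta(\epsilon^{-2}n\log n+n\log\log\Phi)$ bits in total. Their sketch has neither feature: points are stored relative to other points, and the decoder follows chains of displacements through a shared tree. This leaves open whether the discretized Johnson–Lindenstrauss lemma can itself be improved.

**Our results.** For fixed $\epsilon$ and $\Phi=n^{\Theta(1)}$, we obtain the following bounds on the number of bits per point.

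| Model | Previously | This paper |
|---|---|---|
| Shared sketch (amortized) | $\Theta(\log n)$ | |
| Two codes, any fixed estimator | $\Omega(\log n)$, $O(\log^2 n)$ | $\Theta(\log n)$ |
| Fixed Euclidean codebook | $\Omega(\log n)$, $O(\log^2 n)$ | $(\log n)^{3/2+o(1)}$ |

The last row is a geometric statement. The smallest Euclidean set that contains a near-isometric copy of every $n$-point Euclidean metric of polynomial spread has $\exp((\log n)^{3/2+o(1)})$ points. More precisely, projecting and rounding is optimal among codebooks up to spread $2^{\sqrt{\log n}}$. From there up to polynomial spread, the cost almost stops growing.

The middle row holds with the optimal dependence on $\epsilon$. For polynomial spread, it recovers the size bound of [IW22] with no shared data structure and no amortization.

**Related Work.** Alon and Klartag [AK17] gave optimal sketches for additive error in the unit ball. Codes with an arbitrary estimator are known as distance labels [GPPR04]. Euclidean labels of $O(\epsilon^{-2}\log n)$ *words* are studied in [FGK20], and an $\Omega(\log n\log\log\Phi)$ bit lower bound for exponential spread appears in [HM06]. For exact distances in trees, labels are known to beat universal trees by a constant factor [FGNW17]. We are not aware of an earlier superlogarithmic lower bound for Euclidean codebooks at polynomial spread.

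**Our techniques.** The exponent $3/2$ comes from grids. A $k$-dimensional grid that spans $k$ scales has $2^{k^2}$ points, so $k\approx\sqrt{\log n}$ is affordable. An embedding must retain information about its $k$ directions at every scale, and each direction costs $\log n$ bits.

The upper bound shows that this is essentially the only obstacle. Every $\sqrt{\log n}$ scales, we apply a near-contraction whose derivative has low rank at every data point. This is a finite analogue of the tangent fields of null sets [ACP10], and we build it by optimal transport (compare [Ser18]). Lost distances are restored with Nash's spirals [Nas54]. Their dimension is reduced locally, as in [GK11, BRS11], and by priority, using the outer extensions introduced in [MMMR18]. Finally, we round each low-rank map to a sparse combination of integer vectors. The cover used for this is inspired by the Hurewicz theorem of [BDLM08].

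In both upper bounds, a point pays at each scale for the growth of the balls around it, and the payments telescope as in measured descent [KLMN05]. For labels, the usual local projections would lose a $\log\log n$ factor. We instead take a sequence of global projections and use Lipschitz percolation [DDG+10] to choose good ones, so that nearby points make nearly the same choice.

## 2 Preliminaries and Formal Statements

Logarithms are in base 2, and $|\cdot|$ denotes the Euclidean norm. For a pair $x,y$ under discussion, $\Delta f=f(x)-f(y)$. Let $\mathcal E(n,\Phi)$ be the family of Euclidean sets with at most $n$ points and all nonzero distances in $[1,\Phi]$.

- A set $U\subset\ell_2$ is a *codebook with distortion $D$* if every $X\in\mathcal E(n,\Phi)$ has a map $F:X\to U$ with $|x-y|\le|\Delta F|\le D|x-y|$ for all pairs. Let $\mathrm{cb}_D(n,\Phi)$ be the least possible $\log|U|$.
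- A *labeling with distortion $D$* assigns a bitstring to each point of each $X\in\mathcal E(n,\Phi)$. An estimator that does not depend on $X$ maps the strings of $x,y$ to a number in $[|x-y|,D|x-y|]$. Let $\mathrm{lab}_D(n,\Phi)$ be the least possible maximum string length.

**Theorem 2.1 (codebooks).** *Fix $\epsilon,\gamma,a>0$. For $\Phi\le n^a$,*
$$\mathrm{cb}_{1+\epsilon}(n,\Phi)=O\big((\log n)^{3/2+\gamma}\big).$$

**Theorem 2.2 (codebook lower bound).** *Fix $D\ge1$. For $n$ and $\Phi$ larger than a constant depending on $D$,*
$$\mathrm{cb}_D(n,\Phi)=\Omega\big(\log n\cdot\min\{\log\Phi,\sqrt{\log n}\}\big).$$

**Theorem 2.3 (labels).** *For $0<\epsilon<1/2$,*
$$\mathrm{lab}_{1+\epsilon}(n,\Phi)=O\Big(\epsilon^{-2}\log n+\log n\cdot\log\big(2+\tfrac{\log\Phi}{\log n}\big)\Big).$$
*This is tight if $\Phi\ge1/\epsilon$ and $\epsilon\ge n^{-1/2+\gamma}$ for a fixed $\gamma>0$.*

The upper bound of Theorem 2.3 extends to $\ell_1$, since the square root of an $\ell_1$ metric is Euclidean. Our results concern size only. We make no claims about running time, or about the dependence on $\epsilon$ in Theorem 2.1.

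We use Kirszbraun's extension theorem, the Lovász local lemma, and standard concentration, symmetrization and contraction inequalities [LT91]. For a finite weighted set, $\mu(x,r)$ is the weight of the closed ball of radius $r$ around $x$. Weights are 1 unless stated otherwise.

**Fact 2.4.** *For every $r>0$, a finite weighted set has a self-map $p$ with $|p(x)-x|\le2r$ and $\mu(p(x),r)\ge\mu(x,r)$, such that the $r$-balls around distinct values of $p$ are disjoint.*

*Proof.* Scan the points by decreasing $\mu(\cdot,r)$. Map each to a previously selected point within distance $2r$ if there is one, and otherwise select it. ∎

## 3 Building the Codebook

In this section we prove Theorem 2.1. Constants may depend on $\epsilon,\gamma,a$. We assume that $\epsilon$ is small and $n$ is large. By [JL84] we may take $X\subset\mathbb R^m$, with $\log n\le m=O(\log n)$ and distances in $[1,2\Phi]$. Put
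$$B=\lceil\sqrt m\rceil,\qquad R=2^B,\qquad A=\lceil20/\epsilon\rceil.$$
We write $\mathrm{poly}$ for $m^{O(1)}$, which is smaller than every fixed positive power of $R$.

**Fact 3.1.** *For every $L>0$ there are smooth functions $\chi_\alpha$ on $\mathbb R^m$ with $\sum\chi_\alpha^2=1$, supports of diameter at most $L$, and $j$-th derivatives at most $\mathrm{poly}/L^j$ for $j\le2$. They have $m+1$ colors, and supports of the same color are disjoint.*

*Proof.* Take $m+1$ equally spaced diagonal shifts of a cubic grid of side $L/\sqrt m$. Each coordinate of a point is near a grid hyperplane for at most one shift, so the point is $L/\mathrm{poly}$ deep in some cube. Put a smooth bump in every cube and normalize. ∎

### 3.1 Flattening

**Lemma 3.2.** *For every finite multiset $Z\subset\mathbb R^m$ there is a smooth $P:\mathbb R^m\to\mathbb R^m$ satisfying*
$$\|\nabla P\|\le1+1/R,\qquad\|\nabla^2P\|\le R^4,\qquad|P(z)-z|\le R^3$$
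*everywhere, with the following property. If $z\in Z$, $g\ge B$ and $\mu(z,R^6)\le2^g\mu(z,1/2)$, then $\nabla P(z)$ is within $R^{-100}$ of a matrix of rank at most $4g/B$.*

*Proof.* We first associate a convex function with any multiset $Y$ of $N$ points. Let $\xi$ be uniform in the unit ball, and minimize
$$\frac1N\sum_ya_y+\mathbb E\ln\Big(\frac1N\sum_ye^{\langle y,\xi\rangle-a_y}\Big)$$
over $a\in\mathbb R^Y$. The objective is invariant under adding constants and is coercive modulo constants, so a minimizer exists. Let $\rho(\xi)$ be the reciprocal of the inner average. The first-order conditions say that the functions $p_y=e^{\langle y,\xi\rangle-a_y}\rho(\xi)$ are probability densities relative to the law of $\xi$. Their average is 1.

Set $\varphi(z)=\ln\mathbb E[e^{\langle z,\xi\rangle}\rho(\xi)]$. Its derivatives are cumulants of distributions on the unit ball. Hence $|\nabla\varphi|\le1$, $0\preceq\nabla^2\varphi\preceq I$ and $\|\nabla^3\varphi\|\le8$. Also, $\nabla^2\varphi(y)$ is the covariance of $p_y$.

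If $|y-y'|\le1$ then $p_{y'}\ge e^{-2}p_y$. So if at least $2^{-g}N$ points lie within distance 1 of $y$, then $p_y\le e^22^g$. Suppose that $\nabla^2\varphi(y)$ then has $j$ eigenvalues below $R^{-2}$. By Markov's inequality, half the mass of $p_y$ lies in a set whose projection to their span is a ball of radius $\sqrt{2m}/R$. This set has uniform measure at most $(\mathrm{poly}/R)^j$, so $j\le2g/B$. Thus
$$\nabla^2\varphi(y)\succeq R^{-2}(I-\Pi)\quad\text{for an orthogonal projection $\Pi$ of rank at most }2g/B.\tag{1}$$

Take Fact 3.1 with $L=R^5$. One *step* is the map
$$z\mapsto z-\sum_\alpha\chi_\alpha(z)^2\nabla\varphi_\alpha(z).$$
Here $\varphi_\alpha$ is built from those current positions of $Z$ that lie within distance 1 of the support of $\chi_\alpha$, and is zero if there are none. Let $P$ be the composition of $R^3$ steps.

A step moves points by at most 1 and has second derivative at most $\mathrm{poly}$. Its derivative is within $\mathrm{poly}\cdot R^{-5}$ of $I-\sum\chi_\alpha^2\nabla^2\varphi_\alpha$. The three bounds on $P$ follow.

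Let $z$ be as in the statement. Throughout the process, its original $1/2$-neighbors stay within distance 1 of it. Every point used by a $\varphi_\alpha$ active at its current position started within $R^6$ of it. So (1) applies to each active $\varphi_\alpha$.

An average of the projections in (1) has trace at most $2g/B$, and hence at most $k=\lfloor4g/B\rfloor$ eigenvalues above $1/2$. We may assume $k<m$. The product of the $k+1$ largest singular values of each step is then at most $1-R^{-2}/3$. This product is submultiplicative. So the $(k+1)$-st singular value of $\nabla P(z)$ is at most $e^{-R/(3m)}\le R^{-100}$. ∎

### 3.2 Reducing the Dimension

A point with slowly growing balls must use few coordinates even if its neighbors need many. For this we need a near-isometric form of outer extension.

**Lemma 3.3.** *For every $\beta>0$ there is $\delta>0$ with the following property. Let $Y\subset Z$ be nonempty finite sets, let $u,e:Z\to\ell_2$, and put $d^2=|\Delta u|^2+|\Delta e|^2$. Suppose $G:Y\to\mathbb R^M$ satisfies $|\Delta G|^2=|\Delta u|^2\pm\delta d^2$. Then there are $V:Z\to\mathbb R^M$ and $u':Z\to\ell_2$, with $V=G$ and $u'=0$ on $Y$, such that all pairs in $Z$ satisfy*
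$$|\Delta V|^2+|\Delta u'|^2=|\Delta u|^2\pm\beta d^2.$$

*Proof.* Identify points with $d=0$. The matrices $|\Delta V|^2+|\Delta u'|^2$ allowed by the conditions on $Y$ form a convex set. Indeed, a mixture is realized by $tV_1+(1-t)V_2$ together with
$$\big(\sqrt t\,u_1',\ \sqrt{1-t}\,u_2',\ \sqrt{t(1-t)}\,(V_1-V_2)\big).$$
For weights $\tau$ on pairs, write $\tau(f)=\sum\tau|\Delta f|^2$. If the conclusion fails, separation gives signed weights with $\sum|\tau|d^2=1$ and
$$\tau(V)+\tau(u')\ge\tau(u)+\beta\tag{2}$$
for all allowed $V,u'$. Scaling $u'$ shows that $\tau$ is nonnegative on functions that vanish on $Y$.

Choose positive weights $\omega\ge|\tau|$ with $\sum\omega d^2\le2$. For $s\ge0$, let $E_f(s)$ be the minimum of $\omega+s\tau$ over extensions of $f|_Y$ to $Z$.

For $s\le1$ these weights are nonnegative. Extend the contraction $(\sqrt{1+\delta}\,u,\sqrt\delta\,e)\mapsto G$ by Kirszbraun's theorem, and compose it with the optimal extensions of $u$ and $e$. This gives $E_G\le(1+\delta)E_u+\delta E_e$. Similarly, $(1-\delta)E_u\le E_G+\delta E_e$. Hence $|E_G-E_u|\le4\delta$ on $[0,1]$.

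Let $f_0$ be the optimal extension at $s=0$. Give the functions vanishing on $Y$ the inner product $\omega$. On them, $\tau$ is represented by an operator $T\succeq0$, and the functional $\tau(f_0,\cdot)$ by a vector $v$ with $\omega(v)\le\omega(f_0)$. Completing the square,
$$E_f(s)=\omega(f_0)+s\tau(f_0)-s^2\langle v,(I+sT)^{-1}v\rangle_\omega.$$
Thus $E_G-E_u$ extends analytically to $\operatorname{Re}s>0$, where it is bounded by $6(1+|s|)^2$. By Montel's theorem and the identity theorem, it is at most 1 at $s=4/\beta$ once $\delta$ is small in terms of $\beta$ alone. At this $s$, the optimal extension $V$ of $G$ satisfies
$$s\tau(V)\le E_G(s)\le E_u(s)+1\le s\tau(u)+3.$$
This contradicts (2) with $u'=0$. ∎

**Lemma 3.4.** *Let $Y_1\subset\dots\subset Y_J\subset\mathbb R^m$ be finite, with $J$ constant. Suppose every ball of radius $R^{A+2}$ contains at most $2^{h_i}$ points of $Y_i$, where $h_i\ge1$. Let $f:\mathbb R^m\to\ell_2$ be 2-Lipschitz with $|f|\le R^A$. Then there is a map $V=(V_1,\dots,V_J)$ on $\mathbb R^m$, with $|V|\le2R^A$, such that:*

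1. *$V_i$ has $O(h_i)$ coordinates and vanishes on $Y_{i-1}$;*
2. *$|\Delta V|^2\le|\Delta f|^2+m^{-2}|\Delta y|^2$ for all pairs;*
3. *$|\Delta V|^2\ge|\Delta f|^2-\epsilon|\Delta y|^2$ for pairs in $Y_J$.*

*Proof.* Put $e(y)=y/m$ and $u_0=f$. Fix a constant $\beta\ll\epsilon/J$ and the corresponding $\delta$. At stage $i$ we have a map $u=u_{i-1}$ on $Y_J$, bounded by $2R^A$ and vanishing on $Y_{i-1}$, where $Y_0=\emptyset$.

Take Fact 3.1 with $L=R^{A+1}$, and let $\tilde u=(\chi_\alpha u)_\alpha$. Then $|\tilde u|=|u|$, and
$$|\Delta\tilde u|^2-|\Delta u|^2=\langle u(y),u(y')\rangle\sum_\alpha|\Delta\chi_\alpha|^2=o(|\Delta e|^2).$$
Let $G$ be the image of $\tilde u$ under a normalized Gaussian matrix with $O(h_i/\delta^2)$ rows. We ask it to preserve, up to $1\pm\delta/2$, all squared norms on $Y_i$ and the squared increments of all pairs in $Y_i$ within distance $L$. Each event depends on at most $2^{2h_i}$ others, so the local lemma provides such a matrix. For farther pairs, $|\Delta G|$ and $|\Delta u|$ are both $O(R^A)=o(|\Delta e|)$.

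For every $y\in Y_J$, add to both $Y_i$ and $Y_J$ a dummy point at which $u=0$, $G=0$ and $e=e(y)$. Lemma 3.3 applies and gives $V_i$ and $u_i$. The dummy points ensure $|V_i|^2+|u_i|^2\le(1+\beta)|u_{i-1}|^2$. In particular, $V_i$ vanishes on $Y_{i-1}$.

At the end $u_J=0$, so on $Y_J$ we have
$$|\Delta V|^2=|\Delta f|^2\pm O(J\beta)(|\Delta f|^2+|\Delta e|^2).$$
Scale $V$ by $1-O(J\beta)$ to make it a contraction of $(f,e)$. Extend it by Kirszbraun's theorem, and project onto the ball of radius $2R^A$. ∎

### 3.3 Rounding

We next approximate a map of rank $k$, in Lipschitz norm, using only about $k$ vectors at each point. We use a weighted form of region growing [Awe85].

**Lemma 3.5.** *Consider a finite multiset of Euclidean points $t$ with weights $w_t\ge1$. Define its potential by $\Psi=\sup_p\sum_tw_te^{-|t-p|/r}$. Suppose $\Lambda\ge2$ and $r\ge1000\Lambda\log(3\Psi)$. Then we can discard some points and split the rest into clusters of diameter at most $2r$ and mutual distance more than 10, so that multiplying the discarded weights by $\Lambda$ at most doubles $\Psi$.*

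*Proof.* Around a remaining point, consider the remaining weight in balls of radii $0,10,20,\dots\le r$. It lies in $[1,e\Psi]$, so some increment multiplies it by at most $1+1/(8\Lambda)$. Make the inner ball a cluster, discard the shell, and repeat. For each $p$, the factor $e^{-|t-p|/r}$ varies by a factor less than 8 on the outer ball. So the added contribution of a shell is at most the contribution of its cluster. ∎

Put $\rho=R^{-20}$ and $\sigma=R^{-21}$. Call an integer vector *short* if its entries are at most $\mathrm{poly}$, and *long* if they are at most $R^{O(1)}$.

**Lemma 3.6.** *Let $w:\mathbb R^m\to\mathbb R^M$, where $M=O(m)$, satisfy $|w|\le2R^A$, $\|\nabla w\|\le4$ and $\|\nabla^2w\|\le R^5$. Let $1\le k\le m$, and let $Z$ be a set of at most $n$ points such that:*

- *at each point of $Z$, $\nabla w$ is within $R^{-50}$ of a matrix of rank at most $k$;*
- *every $\rho$-separated subset of $Z$ has at most $R^k$ points in any unit ball.*

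*Then on the open $\rho$-neighborhood $\Omega$ of $Z$ there is a map $\tilde w$ such that $\tilde w-w$ is bounded by $\mathrm{poly}\cdot\sigma$ and is locally $m^{-2}$-Lipschitz. Each value of $\tilde w$ is a combination of one long vector and $O(k\log m)$ short vectors, with coefficients in $[-1,1]$.*

*Proof.* **A cover of the domain.** Take a maximal $\rho$-separated subset of $Z$, with weights 1. Apply Lemma 3.5 for $q=2k$ rounds, in units of $\rho$, with $r=R^2$ and $\Lambda=R$. Every round uses all these points, with their updated weights. The potential starts at most $2R^k$ and ends below $R^q$. So every point is clustered in some round.

For each cluster $\alpha$, let $\lambda_\alpha(z)$ be $4-\operatorname{dist}(z,\alpha)/\rho$, truncated to $[0,1]$. At each $z\in\Omega$, at most $q$ of these functions are nonzero and at least one equals 1. Their supports have diameter at most $R^{-17}$. By Taylor's theorem, $w$ maps each support to within $R^{-28}$ of a $k$-dimensional affine subspace.

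**Cells and chains.** Let $L=\lceil Ck\log m\rceil$ for a large constant $C$. For $1\le l\le L$ put $\tau_l=1-l/(L+1)$, and define
$$S_l(z)=\{\alpha:\lambda_\alpha(z)>\tau_l\},\qquad\theta_l(z)=\min\Big\{1,\ 3(L+1)\min_\alpha|\lambda_\alpha(z)-\tau_l|\Big\}.$$
The function $\theta_l$ is $(\mathrm{poly}/\rho)$-Lipschitz, and $S_l$ is locally constant where $\theta_l>0$. At each $z$, we have $\theta_l(z)=1$ for all but $q$ levels.

A *cell* is a pair $(l,S_l(z))$ with $z\in\Omega$; we say that $z$ has this cell. For each cell $c$, fix a point $z_c$ that has it. A *chain* is a sequence of cells with strictly increasing levels and nondecreasing sets. The number $N(c)$ of chains ending at $c$ is at most $2^LL^q\le4^L$. It satisfies $N(c)=1+\sum N(c')$, summed over the possible predecessors $c'$. The cells of $z$ with $\theta_l(z)=1$ form the *chain of $z$*, which has length at least $0.9L$.

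**A cover of the image.** For each cell, choose a maximal $\sigma$-separated set of *test points* among the values $w(z)$ of the points having that cell. Work in units of $\sigma$, with $r=m^2$ and $\Lambda=2^{10}$. The test points of a cell lie near a $k$-dimensional subspace, so their potential is at most $O(kr)^k\le2^L$.

An *item* of $c$ is a chain ending at $c$, together with a test point of the chain's first cell. It is located at that test point. Its weight is $\Lambda^j$, where $j$ counts the earlier cells of the chain at which the corresponding item was discarded.

Process the cells by increasing level, applying Lemma 3.5 to the items of each. By induction, the updated potential of a cell $c$ of level $l$ is at most $2^lN(c)2^L\le16^L$. This also verifies the hypothesis of Lemma 3.5. Consequently, an item is discarded at most $0.4L$ times along its chain.

Let $\eta=m^{-10}$. For each resulting cluster $Q$, round one of its points to $v_Q\in\sigma m^{-30}\mathbb Z^M$. For $z\in\Omega$ and a cluster $Q$ of its level-$l$ cell, put
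$$\beta_Q(z)=\theta_l(z)\Big(1-\frac{\operatorname{dist}(w(z),Q)}{2\sigma}\Big)_+,\qquad v(z)=\frac{\sum\beta_Q(z)v_Q}{\sum\beta_Q(z)}.$$
At most one term per level is nonzero. The chain of $z$ has a test point within $\sigma$ of $w(z)$, and that point is not always discarded, so the denominator is at least $1/2$. Hence $|v-w|=O(r\sigma)$, and the local Lipschitz constants of the normalized weights sum to $O(L/\sigma)$.

**Tangent vectors.** For each cell let $T_c=\nabla w(z_c)$ and
$$E_c=T_c(T_c^{\mathsf T}T_c+R^{-10}I)^{-1/2}.$$
We choose a vector $a_c=E_c\xi_c$ with $|\xi_c|=1$, again by increasing level. For a chain ending at $c$, let $K=\eta^2I+\sum a_{c'}a_{c'}^{\mathsf T}$, summed over its earlier cells. Say that the chain *fails* at $c$ if
$$|K^{-1/2}a_c|<\|K^{-1/2}E_c\|/m.$$
For uniformly random $\xi_c$ this has probability $O(m^{-1/2})\le1/\Lambda$. Give a chain with $j$ failures the weight $\Lambda^j$, and choose $\xi_c$ so that the total weight of the chains ending at $c$ at most doubles. The total is then at most $2^LN(c)\le8^L$. So no chain fails more than $0.3L$ times.

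Along the chain of $z$, all $T_c$ are within $R^{-11}$ of one matrix of rank at most $k$. The vectors $a_c$ have norm at most 1, and are therefore within $R^{-6}$ of one $k$-dimensional subspace. So the final value of $\det(K/\eta^2)$ is $m^{O(k)}<2^{0.6L}$.

Adding $a_c$ multiplies the determinant by $1+|K^{-1/2}a_c|^2$. At least $0.6L$ cells do not fail, so one of them has $|K^{-1/2}a_c|\le1$. For that cell,
$$\|K^{-1/2}E_c\|\le m.\tag{3}$$

**The approximation.** Round each $a_c$ to $\hat a_c\in m^{-30}\mathbb Z^M$. Let $\hat K(z)=\eta^2I+\sum_l\theta_l(z)\hat a_c\hat a_c^{\mathsf T}$, summed over the cells of $z$, and define
$$\tilde w=w-\eta^2\hat K^{-1}(w-v)=v+\sum_l\theta_l\hat a_c\hat a_c^{\mathsf T}\hat K^{-1}(w-v).$$
The first expression gives $|\tilde w-w|=O(r\sigma)$. The second gives the required form: one active $v_Q$ supplies the long vector, and the differences of active $v_Q$ and the $\hat a_c$ supply the short ones.

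Fix $z$, and take $c$ and $K$ from (3). Since $\hat K(z)\succeq K/2$, every $u\in\mathbb R^m$ satisfies
$$|\eta^2\hat K^{-1}T_cu|\le2\eta m\big(|T_cu|+R^{-5}|u|\big).\tag{4}$$
The derivative of $w-\tilde w$ has three terms.

- Differentiating $\hat K^{-1}$ contributes $\mathrm{poly}\cdot\sigma/\rho=\mathrm{poly}/R$.
- Differentiating $w$ contributes $O(\eta m)$, by (4) and $\|\nabla w(z)-T_c\|\le R^{-12}$.
- Each active $v_Q$ is within $\eta\sigma$ of some $w(z')$ with $|z'-z|\le R^{-17}$. We have $w(z')-w(z)=T_c(z'-z)+O(R^{-28})$, and this vector has norm $O(r\sigma)$. By (4), $|\eta^2\hat K^{-1}(v_Q-w(z))|=O(\eta mr\sigma)$. The gradients of the normalized weights sum to zero, so differentiating $v$ contributes $O(\eta mrL)$.

The total is less than $m^{-2}$. ∎

### 3.4 The Embedding

Fix a shift $s\in\{0,\dots,A-1\}$. *Block* $b\ge0$ has unit length $r_b=R^{Ab-s}$. We use the $O(\sqrt m)$ blocks with $r_b\le2\Phi$.

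For $x\in X$ set $x_0=x$ and $x_{b+1}=P_b(x_b)$. Here $P_b$ comes from Lemma 3.2, applied to the multiset $\{x_b\}$ in units of $r_b$. Each map $x\mapsto x_b$ is $(1+o(1))$-Lipschitz, and $|x_{b+1}-x|\le2R^3r_b$.

Counting points of $X$, define
$$g_b(x)=B+\log\frac{\mu(x,R^{A+3}r_b)}{\mu(x,R^{-21}r_b)}.$$
By telescoping,
$$\sum_bg_b(x)=O(m).\tag{5}$$
Let $J=\lceil2/\gamma\rceil$ and $h_i=2m^{i/J}$ for $1\le i\le J$. The *class* of $x$ in block $b$ is the least $i$ with $g_b(x)\le h_i$.

**Observation 3.7.** *Suppose some points of class at most $i$ have positions $x_b$ that are $\rho r_b$-separated and lie in a ball of radius $R^{A+2}r_b$. Then there are at most $2^{h_i}$ of them. The same holds for the positions $x_{b+1}$.*

Indeed, their $R^{-21}r_b$-balls in $X$ are disjoint. All these balls lie within $R^{A+3}r_b$ of the point whose ball is lightest.

Going from the top block down, we construct maps on $\mathbb R^m$ of the form
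$$H_b=(H_{b+1}\circ P_{b+1})\oplus W_b.$$
The first summand is zero in the top block. We maintain that $\|\nabla^2H_b\|\le R/r_b$, and that our bound on the squared Lipschitz constant, initially 1, grows by $O(m^{-2})$ per block.

**Restoring distances.** Normalize $r_b=1$. Let $T=H_{b+1}\circ P_{b+1}$, and let $\lambda\in[1,1+o(1)]$ be the bound on its squared Lipschitz constant. Then $\|\nabla^2T\|\le R^{5-A}$ and $S=\lambda I-\nabla T^{\mathsf T}\nabla T\succeq0$.

Take Fact 3.1 with $L=R^{A-7}$, and let $M_\alpha$ be $S^{1/2}$ at a point of the support of $\chi_\alpha$. With $\ell=R^{A-8}$ and exponentials taken coordinatewise, define
$$f(y)=\bigoplus_{\text{colors}}\ \sum_{\alpha\text{ of that color}}\ell\,\chi_\alpha(y)\exp(\mathrm iM_\alpha y/\ell).$$
As a real map, it satisfies
$$\nabla f^{\mathsf T}\nabla f=\sum\chi_\alpha^2M_\alpha^2+m\ell^2\sum\nabla\chi_\alpha\nabla\chi_\alpha^{\mathsf T}=S\pm I/R.$$
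Also $|f|\le R^A$ and $\|\nabla^2f\|\le\mathrm{poly}/\ell$. Therefore
$$|\Delta T|^2+|\Delta f|^2\ge(1-o(1))|\Delta y|^2\quad\text{whenever }|\Delta y|\le R^{A-10}.\tag{6}$$

**Reducing the dimension.** Choose nested sets $Y_i$, where $Y_i$ is a maximal 1-separated subset of the positions $x_{b+1}$ of class at most $i$. By Observation 3.7, Lemma 3.4 applies to $f$ and gives a map $V$.

Apply the contraction $v\mapsto(1-12/|v|)_+v$ to each $V_i$, and then convolve with a smooth probability density supported in the unit ball. Let $W_b$ be the result. It differs from $V$ by $O(1)$, and $\|\nabla^2W_b\|\le\mathrm{poly}$. Within distance 2 of a position of class at most $i$, only its first $O(h_i)$ coordinates can be nonzero.

By Jensen's inequality, $\nabla W_b^{\mathsf T}\nabla W_b\preceq S+O(m^{-2})I$. So the invariants hold.

If $R^4\le|x-x'|\le R^{A-11}$, then $|x_{b+1}-x'_{b+1}|=(1\pm o(1))|x-x'|$. Lemma 3.4(3) and (6) now give
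$$|H_b(x_{b+1})-H_b(x'_{b+1})|^2\ge(1-2\epsilon)|x-x'|^2.$$
Thus $F_s(x)=H_0(x_1)=\bigoplus_bW_b(x_{b+1})$ is $(1+o(1))$-Lipschitz, and each pair satisfies this lower bound for all but 15 shifts $s$. The map $F=A^{-1/2}\bigoplus_sF_s$ has distortion $1+O(\epsilon)$.

### 3.5 The Codebook

Fix a shift and a block, again in units of $r_b$. Let $w=W_b\circ P_b$, and let $Z_i$ be the set of positions $x_b$ of class at most $i$. By Lemma 3.2 and Observation 3.7, Lemma 3.6 applies to $Z_i$ with $k_i=\lceil4h_i/B\rceil$. We apply it to the first $O(h_i)$ coordinates of $w$, since the others vanish near $Z_i$. Call the result $\tilde w_i$.

Put $\psi_0=0$ and $\psi_i=(1-2\operatorname{dist}(\cdot,Z_i)/\rho)_+$. Replace $w$ by
$$w+\sum_i(\psi_i-\psi_{i-1})(\tilde w_i-w).$$
The added term is $O(m^{-2})$-Lipschitz on $\mathbb R^m$. Making this replacement in all blocks therefore changes the distortion by $o(1)$.

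At a point of class $i$, the new value is a convex combination of $\tilde w_1,\dots,\tilde w_i$. It involves $O(1)$ long vectors and $O(k_i\log m)$ short vectors, all of dimension $O(h_i)$. Round its coefficients to multiples of $n^{-C}$. For a large constant $C$, this moves the full embedded point by $o(1)$ in the original units. The value in this block is then described by
$$O(h_iB)+O(k_i\log m)\cdot O(h_i\log m+\log n)=O(h_i\sqrt m\log^2m)$$
bits. Since $h_i\le m^{1/J}g_b(x)$, equation (5) bounds the sum over blocks and shifts by $O(m^{3/2+1/J}\log^2m)$.

A description lists classes, integer vectors and coefficients, so it determines a vector without reference to $X$. Let $U$ be the set of all vectors with descriptions of this length, rescaled by $1+O(\epsilon)$. This proves Theorem 2.1. ∎

## 4 Labels

In this section we prove the upper bound of Theorem 2.3. All constants are absolute.

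### 4.1 Choosing the Projections

Put $\ell_i=2^{7i^2}$. For $g\ge1$, call a finite metric space $(V,d)$ *$g$-tame* if every ball of radius $\ell_i$ has at most $2^{g(3/2)^i}$ points, for all $i\ge0$.

A *site* is an element $(v,h)$ of $V\times\mathbb Z$, with the maximum metric, and $h$ is its *height*. A finite set $S$ of sites is *sparse* if $\sum_{s'\in S\setminus\{s\}}1/d(s,s')\le1/3$ for every $s\in S$. The next lemma is a dependent form of Lipschitz percolation; see [GS19] for a related multiscale argument.

**Lemma 4.1.** *There is a constant $C_1$ with the following property. Let $V$ be $g$-tame, and let sites be open or closed at random. Suppose every sparse $S$ is entirely closed with probability at most $2^{-C_1g|S|}$. Then with positive probability there is $h:V\to\mathbb Z$ such that all $(v,h(v))$ are open and $|h(u)-h(v)|\le1$ whenever $d(u,v)\le1$.*

*Proof.* Call a closed site *0-bad*. Call $s$ *$(i+1)$-bad* if two $i$-bad sites within $\ell_{i+1}$ of $s$ are at least $10\ell_i$ apart.

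An $i$-bad site has a binary witness tree with $2^i$ closed leaves. Two leaves whose lowest common ancestor has level $j+1$ are at least $6\ell_j$ apart, so the leaves form a sparse set. The logarithm of the number of possible trees with a given root is at most
$$\sum_{j=1}^i2^{i-j+1}\big(g(3/2)^j+\log(2\ell_j+1)\big)=O(g2^i).$$
For large $C_1$, a site is therefore $i$-bad with probability at most $2^{-2^i}$. Fix a large $i^*$ and an outcome in which no site of height 0 is $i^*$-bad.

A *path* may move from a closed site $(v,h)$ to $(v,h+1)$, and from any site $(v,h)$ to $(u,h-1)$ with $d(u,v)\le1$. Set $\alpha_0=1$ and $\alpha_{i+1}=\alpha_i-24\ell_i/\ell_{i+1}$, so that all $\alpha_i>1/2$.

Consider a path from a site that is not $i$-bad, stopped when it first reaches distance at least $\ell_i$. We claim that it descends by at least $\alpha_i$ times the distance between its ends. This is clear for $i=0$.

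For $i+1$, the $i$-bad sites before the last site of the path are within $10\ell_i$ of each other. Cut the path greedily into pieces covered by the induction hypothesis. If a piece would begin at an $i$-bad site, skip to just after the last such site. There is at most one skip and one unfinished piece, and their end-to-end distances total at most $12\ell_i$. If the ends of the path are at distance $d$, the descent is at least
$$\alpha_i(d-12\ell_i)-12\ell_i\ge\alpha_{i+1}d.$$
This proves the claim.

No path from height 0 reaches height $\ell_{i^*}$, as we see by applying the claim after its last visit to height 0. Let $h(v)$ be the greatest height above $v$ reachable from height 0. The upward moves show that $(v,h(v))$ is open. The downward moves show that $h(u)\ge h(v)-1$ when $d(u,v)\le1$. ∎

### 4.2 Keys and Probes

The duality step in the next proof follows the terminal embeddings of [MMMR18, NN19].

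**Lemma 4.2.** *Let $V$ be $g$-tame and $0<\delta<1$. Let vectors $(a_u)_{u\in V}$ satisfy $|a_u|\le1$ and $|\langle a_u,a_v\rangle|=O(1/(1+d(u,v)))$. We can give each $u$ a key, and each pair $(v,b)$ with $|b|\le1$ a probe, both of $O(g/\delta^2)$ bits, so that a fixed procedure recovers $\langle a_u,b\rangle\pm\delta$ from them whenever $d(u,v)\le1$.*

*Proof.* Let $M=\lceil Cg/\delta^2\rceil$, $t=\delta/4$ and $\kappa=\sqrt{2/\pi}$. On $\mathbb R^M$ write $\|y\|=M^{-1}\sum|y_i|$. Take independent standard Gaussian matrices $G_h$ with $M$ rows. Round the coordinates of $G_ha_u$ to adjacent integers, independently and without bias, obtaining $q_{u,h}$.

For a site $s=(v,h)$, let $\lambda$ range over the $\ell_1$ unit ball indexed by the at most $2^g$ points $u$ with $d(u,v)\le1$. Write $a(\lambda)=\sum\lambda_ua_u$ and $q(\lambda)=\sum\lambda_uq_{u,h}$. Define
$$Z_s=\max\Big\{\sup_\lambda\big(\kappa|a(\lambda)|-\|G_ha(\lambda)\|\big),\ \max_u\big(|G_ha_u|/\sqrt M-1\big)\Big\},$$
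$$Z_s'=\sup_\lambda\big(\mathbb E[\|q(\lambda)\|\mid G_h]-\|q(\lambda)\|\big).$$
Call $s$ open if both are at most $t$. By Jensen's inequality, an open site satisfies
$$|q_{u,h}|\le3\sqrt M,\qquad\|q(\lambda)\|\ge\kappa|a(\lambda)|-2t.\tag{7}$$

Symmetrization and contraction give $\mathbb EZ_s=O(\sqrt{g/M})\le t/2$. Almost everywhere, the gradient of $Z_s$ in $G_h$ is a convex combination of tensors $y\otimes a(\lambda)$ with $|y|\le M^{-1/2}$. If $S$ is sparse, the decay of inner products bounds the squared gradient of $\sum_{s\in S}Z_s$ by $O(|S|/M)$. Gaussian concentration gives
$$\Pr[Z_s>t\text{ for all }s\in S]\le e^{-cMt^2|S|}.$$

Now condition on the matrices. At a site with $Z_s\le t$, symmetrization and contraction give $\mathbb EZ'_s\le t/2$. The roundings in one row affect $Z'_s$ by at most $1/M$, so $\Pr[Z'_s>t]\le e^{-cMt^2}$. Distinct sites of a sparse set use disjoint roundings, so these events are independent.

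Sum over the possible subsets of $S$ on which $Z_s>t$. This shows that a sparse $S$ is entirely closed with probability at most $(2e^{-cMt^2})^{|S|}$. For large $C$, Lemma 4.1 gives a function $h$.

The key of $u$ stores $q_{u,h(v)}$ for all $v$ with $d(u,v)\le1$. There are at most three such heights, and we index them modulo 3. By (7), each vector takes $O(M)$ bits.

Given $(v,b)$, the minimax theorem and (7), at height $h(v)$, give
$$\min_{\|y\|_\infty\le1/\kappa}\max_\lambda\Big(\langle b,a(\lambda)\rangle-\frac{\langle y,q(\lambda)\rangle}M\Big)=\max_\lambda\Big(\langle b,a(\lambda)\rangle-\frac{\|q(\lambda)\|}\kappa\Big)\le3t.$$
Round a minimizer to $\hat y\in\{\pm2\}^M$ without bias. By Hoeffding's inequality and a union bound, some rounding changes each $\langle y,q_{u,h(v)}\rangle/M$ by at most $t$. The probe is $(\hat y,\ h(v)\bmod3)$, and the estimate is $\langle\hat y,q_{u,h(v)}\rangle/M$. ∎

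### 4.3 Summary Algorithm

Let $K=\lceil\log\Phi\rceil$ and $T=\lceil\log(1/\epsilon)\rceil$. The label of $x$ begins with the monotone function $\nu_x(j)=\lfloor\log\mu(x,2^j)\rfloor$. It is determined by its values for $0\le j\le K$, so it takes $O(\log n\cdot\log(2+K/\log n))$ bits. The rest of the label has one entry for each $0\le k\le K$ and $0\le t\le T$.

**The terms to be estimated.** Fix $k$, and choose unit vectors with $\langle\Gamma(x),\Gamma(y)\rangle=\exp(-|x-y|^2/4^k)$. Let $x^t$ be the image of $x$ under Fact 2.4 with $r=2^{k-t}$. Put $\Gamma_tx=\Gamma(x^t)$ and $\Gamma_{-1}x=0$, and let
$$I_t(x,y)=\langle\Gamma_tx,\Gamma_ty\rangle-\langle\Gamma_{t-1}x,\Gamma_{t-1}y\rangle.$$
Then
$$\sum_{t=0}^TI_t(x,y)=\exp(-|x-y|^2/4^k)\pm O(\epsilon).\tag{8}$$
Moreover, $2^tI_t(x,y)=\langle a_x,b_y\rangle$, where
$$a_x=\big(2^t(\Gamma_tx-\Gamma_{t-1}x),\ \Gamma_{t-1}x\big),\qquad b_y=\big(\Gamma_ty,\ 2^t(\Gamma_ty-\Gamma_{t-1}y)\big).$$
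These vectors have norm $O(1)$. The decay of the Gaussian kernel and of its second derivatives gives $|\langle a_x,a_{x'}\rangle|=O(1/(1+2^{-k}|x-x'|))$.

**Classes.** Define
$$g_{k,t}(x)=\max_{i\ge0}\ (2/3)^i\big(\nu_x(k+7i^2+7)-\nu_x(k-t)\big).$$
The class of $x$ is 0 if this is less than 1. Otherwise it is the least power of two that is at least $g_{k,t}(x)$.

The vectors $a_x,b_x$ depend only on the *signature* $(x^t,x^{t-1})$, where the second component is omitted for $t=0$. For a class $g\ge1$, let $V_g$ be the set of its signatures, with the maximum metric in units of $2^{k+3}$.

The space $V_g$ is $4g$-tame. To see this, consider the points of class $g$ whose signatures lie in a ball of radius $\ell_i$, and choose $x$ among them to minimize $\mu(x,2^{k-t})$. For either component of the signature, distinct values have disjoint balls of at least this weight. All these balls lie within $2^{k+7}\ell_i$ of $x$. So each component takes at most $2^{g(3/2)^i+1}$ values.

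A point of class 0 has $\mu(x,2^{k+7})<2\mu(x,2^{k-t})$. The same argument therefore shows that two points of class 0 within distance $2^{k+1}$ have the same signature.

**The entries.** After scaling the vectors by a constant, apply Lemma 4.2 to every $V_g$ with $\delta_t=\epsilon2^{t/2}$. A point of class 0 has an empty entry. A point $y$ of class $g\ge1$ stores:

- the key of its signature in $V_g$;
- for each class $1\le g'\le g$, a probe for $(v,b_y)$, where $v$ is the signature of some class-$g'$ point within $2^k$ of $y$, if there is one;
- the common value of $2^tI_t(x,y)$ for class-0 points $x$ within $2^k$ of $y$, if there are any, to accuracy $\delta_t$.

The entry takes $O(g/\delta_t^2)$ bits. By telescoping,
$$\sum_kg_{k,t}(y)\le\sum_i(2/3)^i(7i^2+7+t)\log n=O((t+1)\log n).$$
So all the entries together take $\sum_tO(\epsilon^{-2}2^{-t}(t+1)\log n)=O(\epsilon^{-2}\log n)$ bits. We pad each entry to a length determined by its class and by $t$. Since $\nu_y$ determines all the classes, no pointers are needed.

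### 4.4 Estimation Algorithm

Suppose $|x-y|\le2^k$, and fix $t$. If both points have class 0, their signatures agree, so $I_t$ is 1 for $t=0$ and is 0 otherwise.

In the remaining case, assume by symmetry that the class of $y$ is at least that of $x$. If $x$ has class 0, read the value stored by $y$. Otherwise, combine the key of $x$ with the probe of $y$ for that class. The two signatures involved are at most $6\cdot2^k$ apart, so Lemma 4.2 applies.

The errors total $O(\sum_t2^{-t}\delta_t)=O(\epsilon)$. By (8), we obtain $|x-y|^2\pm O(\epsilon4^k)$.

Start at $k=K$. If the estimate is at least $4^k/8$, return its square root, which has relative error $O(\epsilon)$. Otherwise, for small $\epsilon$, we know that $|x-y|\le2^{k-1}$ and continue with $k-1$. If no scale returns an answer, then $x=y$. Rescaling $\epsilon$ and the output proves the upper bound of Theorem 2.3. ∎

## 5 Lower Bounds

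### 5.1 Codebooks

*Proof of Theorem 2.2.* Let $U$ be a codebook with distortion $D$. We may assume $\log|U|\le\log^2n$. Choose, in this order and depending only on $D$, a small $\eta>0$, a large integer $Q$ and a small $c>0$. Put
$$m=\lfloor c\log n\rfloor,\qquad k=\big\lfloor c\min\{\log\Phi,\sqrt{\log n}\}\big\rfloor,\qquad s_t=2\pi Q^{-t}\quad(1\le t\le k).$$
We show that $\log|U|=\Omega(km)$.

**The instances.** Give the torus $(\mathbb R/2\pi\mathbb Z)^m$ the Euclidean metric
$$d(p,p')^2=\frac1m\sum_j|e^{\mathrm ip_j}-e^{\mathrm ip'_j}|^2.$$
Let $N_0$ be a maximal $\eta$-separated set, so $|N_0|\le n^{1/4}$. Extend it to a maximal $s_k$-separated set $N$, and let $\bar p$ be a nearest point of $N$ to $p$. The distances in $N$ lie in $[s_k,\Phi s_k]$. We rescale $U$ by $s_k$.

A random *grid* is given by a uniform point $z$ of the torus and independent uniform $a_1,\dots,a_k\in\{\pm1\}^m$. It is the coset $z+s_k(\mathbb Za_1+\dots+\mathbb Za_k)$, which has at most $Q^{k^2}\le n^{1/4}$ points. Call a grid *good* for $f:N_0\to U$ if $f$ extends to an embedding into $U$, as in the definition of a codebook, of $N_0$ together with the points $\bar p$ for $p$ in the grid.

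For some $f$, a random grid is good with probability at least $1-\eta$. Otherwise, draw $\lfloor\sqrt n\rfloor$ grids. Since $|U|^{|N_0|}(1-\eta)^{\lfloor\sqrt n\rfloor}<1$, there is an outcome in which every $f$ has a grid that is not good. This gives a subset of $N$ with at most $n$ points that does not embed in $U$.

Fix such an $f$, and extend it to a $D$-Lipschitz map on the torus by Kirszbraun's theorem. On a good grid, let $F(p)\in U$ be the image of $\bar p$ under the embedding for that grid. Then $|F-f|\le3D\eta$. On any other grid, let $F$ be a constant in $U$.

Let $p$ be a uniform point of a random grid. It is uniform on the torus and independent of $a=(a_1,\dots,a_k)$.

**At some scale the increments have low entropy.** For $s=s_t$, put $u=F(p)$ and $u_i=F(p+sa_i)$. These variables all have the same law $\mu$ on $U$, and $|u_i-u|\le3Ds$. Let $\hat u_i$ be the image of $u_i$ under Fact 2.4, with weights $\mu$ and $r=\eta s$.

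Given $u$, the $\eta s$-balls around the possible values of $\hat u_i$ are disjoint and lie within $4Ds$ of $u$. Write $\phi(r)=\mathbb E\log\mu(u,r)$. By Gibbs' inequality,
$$H(\hat u_i\mid u)\le\mathbb E\log\frac{\mu(u,4Ds)}{\mu(\hat u_i,\eta s)}\le\phi(4Ds)-\phi(\eta s).$$
The function $\phi$ is nondecreasing, with values in $[-\log|U|,0]$. The $k$ intervals $[\eta s_t,4Ds_t]$ are disjoint. So we can fix $s$ for which the right side is at most $\log|U|/k$. Then $Y=(u,\hat u_1,\dots,\hat u_k)$ satisfies
$$H(Y)\le2\log|U|.\tag{9}$$

**At every scale the increments reveal the directions.** Two independent uniform points of the torus have $\mathbb Ed^2=2$, and $|\Delta f|\ge d-4D\eta$. So $f$ has variance at least $1/2$. The Lipschitz bound gives $\sum_{\xi\in\mathbb Z^m}|\xi|^2|\hat f(\xi)|^2\le D^2$. Hence the frequencies with $0<|\xi|\le2D$ carry variance at least $1/4$.

Let $\tilde f$ be the Gaussian smoothing of $f$ with Fourier multiplier $\kappa(\xi)=e^{-|\xi|^2/(4D^2)}$. Then $\|\nabla\tilde f\|\le D/\sqrt m$. Put $\psi_i(p)=\nabla\tilde f(p)a_i$.

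With $\theta=\langle\xi,a_i\rangle$, we have $\mathbb E\theta^2=|\xi|^2$ and $\mathbb E\theta^4\le3|\xi|^4$. Parseval's identity gives
$$\mathbb E\Big\langle\frac{f(p+sa_i)-f(p)}s,\ \psi_i(p)\Big\rangle=\sum_\xi\kappa(\xi)|\hat f(\xi)|^2\,\mathbb E\frac{\theta\sin(s\theta)}s\ge\frac1{4e}-O(D^4s^2),$$
and
$$\mathbb E\Big|\frac{\psi_i(p-sa_i)-\psi_i(p)}s\Big|^2\le3\sum_\xi\kappa(\xi)^2|\xi|^4|\hat f(\xi)|^2=O(D^4).$$

We now replace $f$ by $F$ in the first expectation. Each grid is invariant under translation by $sa_i$. On good grids, summation by parts and the second estimate bound the change by $O(D^3\eta)$. The other grids contribute at most $D^2\eta$. Replacing $u_i$ by $\hat u_i$ costs at most $2D\eta$ more. So $w_i=(\hat u_i-u)/s$ satisfies $|w_i|\le4D$ and
$$\mathbb E\sum_i\langle w_i,\nabla\tilde f(p)a_i\rangle\ge k/20.$$

Given $(p,Y)$, this sum is a linear form in $a\in\{\pm1\}^{km}$ whose coefficient vector has squared norm at most $16D^4k/m$. By the entropy inequality for subgaussian variables, a linear form with coefficient vector $v$ has mean at most $|v|\sqrt{2\,\mathrm{KL}(\nu\,\|\,\text{uniform})}$ under any law $\nu$ on the cube. We apply this to the conditional law of $a$ and average. Since $p$ is independent of $a$, the expected divergence is $I(a;Y\mid p)\le H(Y)$. Thus
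$$k/20\le\sqrt{32D^4(k/m)\,H(Y)}.$$
Together with (9), this gives $\log|U|=\Omega(km)$. ∎

### 5.2 Labels

*Proof of tightness in Theorem 2.3.* Concatenating the labels gives a sketch of the whole metric. For $\epsilon\ge n^{-1/2+\gamma}$, such a sketch requires $\Omega(\epsilon^{-2}n\log n)$ bits, on instances of spread at most $1/\epsilon$ [IW17, Section 6]. This gives the first term.

For the second term we use the $(h,M)$-trees of [GPPR04]; see also [FGNW17, Lemma 2.3]. These are rooted trees with nonnegative integer edge lengths and $2^h$ leaves, all at depth $hM$. For $M\ge2$, exact distance labels for their leaves require at least $(h/2)\log M$ bits.

Give two distinct leaves at tree distance $2j$ the distance $4^j$. This is an ultrametric, and hence Euclidean, with distances in $[1,4^{hM}]$. A $(1+\epsilon)$-estimate determines $j$. Take $h=\lfloor\log n\rfloor$ and $M=\lfloor\log\Phi/(2h)\rfloor$. If $M\ge2$ we obtain the second term. Otherwise that term is $O(\log n)$ and is covered by the first. ∎

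## References

- [ACP10] G. Alberti, M. Csörnyei, D. Preiss. Differentiability of Lipschitz functions, structure of null sets, and other problems. ICM 2010.
- [AK17] N. Alon, B. Klartag. Optimal compression of approximate inner products and dimension reduction. FOCS 2017.
- [Awe85] B. Awerbuch. Complexity of network synchronization. J. ACM, 1985.
- [BDLM08] N. Brodskiy, J. Dydak, M. Levin, A. Mitra. A Hurewicz theorem for the Assouad–Nagata dimension. J. London Math. Soc., 2008.
- [BRS11] Y. Bartal, B. Recht, L. Schulman. Dimensionality reduction: beyond the Johnson–Lindenstrauss bound. SODA 2011.
- [DDG+10] N. Dirr, P. Dondl, G. Grimmett, A. Holroyd, M. Scheutzow. Lipschitz percolation. Electron. Commun. Probab., 2010.
- [FGK20] A. Filtser, L.-A. Gottlieb, R. Krauthgamer. Labelings vs. embeddings: on distributed representations of distances. SODA 2020.
- [FGNW17] O. Freedman, P. Gawrychowski, P. Nicholson, O. Weimann. Optimal distance labeling schemes for trees. PODC 2017; arXiv:1608.00212.
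- [GK11] L.-A. Gottlieb, R. Krauthgamer. A nonlinear approach to dimension reduction. SODA 2011.
- [GPPR04] C. Gavoille, D. Peleg, S. Pérennes, R. Raz. Distance labeling in graphs. J. Algorithms, 2004.
- [GS19] P. Gracar, A. Stauffer. Multi-scale Lipschitz percolation of increasing events for Poisson random walks. Ann. Appl. Probab., 2019.
- [HM06] S. Har-Peled, M. Mendel. Fast construction of nets in low-dimensional metrics and their applications. SIAM J. Comput., 2006.
- [IW17] P. Indyk, T. Wagner. Near-optimal (Euclidean) metric compression. SODA 2017; arXiv:1609.06295.
- [IW22] P. Indyk, T. Wagner. Optimal (Euclidean) metric compression. SIAM J. Comput., 2022; arXiv:2110.03152.
- [JL84] W. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. Contemp. Math. 26, 1984.
- [KLMN05] R. Krauthgamer, J. Lee, M. Mendel, A. Naor. Measured descent: a new embedding method for finite metrics. Geom. Funct. Anal., 2005.
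- [LT91] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- [MMMR18] S. Mahabadi, K. Makarychev, Y. Makarychev, I. Razenshteyn. Nonlinear dimension reduction via outer bi-Lipschitz extensions. STOC 2018.
- [Nas54] J. Nash. $C^1$ isometric imbeddings. Ann. of Math., 1954.
- [NN19] S. Narayanan, J. Nelson. Optimal terminal dimensionality reduction in Euclidean space. STOC 2019.
- [Ser18] D. Serre. Divergence-free positive symmetric tensors and fluid dynamics. Ann. Inst. H. Poincaré C, 2018.
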